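# THE ORACLE COMPLEXITY OF STRONGLY CONVEX FINITE-SUM OPTIMIZATION WITH AN UNKNOWN DIAGONAL METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex regularizer plus a strongly convex average of $n$ smooth convex functions. The problem has condition number $\kappa$ in the given coordinates, and at most $\kappa_*\le\kappa$ in some diagonal metric. The number $\kappa_*$ is known, but the metric is not. We prove that, up to logarithmic factors, the optimal number of component gradient evaluations is
$$n+\sqrt{\min\{n,\kappa_*\}\cdot\min\{\kappa,\kappa_*^2\}}.$$
The upper bound holds in every dimension. Its main ingredient is a proximal stochastic recursive gradient method with secant damping. This method has complexity $n+\sqrt{\kappa\kappa_*}$, up to a logarithm, without estimating the metric, even when the metric is not diagonal. The lower bound holds for all randomized methods, provided that $\kappa_*$ exceeds an absolute constant and the dimension is at least $n$ and a fixed power of $\kappa_*$. In this setting, when $\kappa\ge\kappa_*^2$, a nearly linear number of evaluations suffices exactly up to $\kappa_*\approx n^{2/3}$. With a known metric it suffices up to $\kappa_*\approx n$.

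2020 *Mathematics Subject Classification.* Primary: 90C25, 90C60; Secondary: 90C06.

*Key words and phrases.* Finite-sum optimization, variable metric, variance reduction, diagonal preconditioning, oracle complexity.

## 1. Introduction.

This paper deals with the regularized finite-sum problem
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$
Here the $f_i$ are smooth and convex, $F$ is strongly convex, and $R$ is convex and possibly nonsmooth. Elastic net logistic regression is a typical example. Cost is measured in calls to a stochastic first-order oracle (SFO), which returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen pair $(i,w)$.

For a positive definite matrix $A$, let $\|w\|_A^2=w^TAw$ and
$$\mathrm{prox}_R^A(w)=\arg\min_z\Big\{\tfrac12\|z-w\|_A^2+R(z)\Big\}.$$
A differentiable convex function $f$ is *$A$-smooth* if $\frac12\|\cdot\|_A^2-f$ is convex. It is *$A$-strongly convex* if $f-\frac12\|\cdot\|_A^2$ is convex. If all $f_i$ are $L\mathbb I$-smooth and $F$ is $\mu\mathbb I$-strongly convex, the condition number is $\kappa=L/\mu$. Ignoring logarithmic factors, Prox-SVRG [21] needs $n+\kappa$ calls, and accelerated methods [2, 15] need $n+\sqrt{n\kappa}$. No better bound in terms of $n$ and $\kappa$ alone is possible [20].

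A large $\kappa$ is often caused by badly scaled variables. There may be a diagonal matrix $D$ such that every $f_i$ is $D$-smooth and $F$ is $(D/\kappa_*)$-strongly convex, with $\kappa_*\ll\kappa$. If $D$ were known, $\kappa_*$ would replace $\kappa$ in the bounds above. Variable metric methods try to obtain this gain from observed gradients. Park et al. [18] introduced a diagonal form of the Barzilai-Borwein stepsize [4]. Yu, Liu, Dai and Sun [22] combined such a stepsize with variance reduction in their VM-SVRG method, which also allows nonconvex components. The method does well in their experiments, but the complexity they prove equals that of Prox-SVRG with a scalar stepsize. This raises the question of how much a finite-sum method can gain from a good diagonal metric that it is not given.

Earlier answers mostly concern a single function. Kunstner et al. [14] match gradient descent in the best diagonal metric up to a factor $\sqrt{2d}$, and Gao et al. [9] match it asymptotically. The deterministic problem is also among those treated in [19], which records, for instance, a bound of order $d+\kappa_*$ up to logarithms. Zhang et al. [23] prove linear convergence of SVRG with a learned matrix stepsize. For matrices, Jambulapati et al. [12] show that Jacobi scaling gives condition number at most $\kappa_*^2$, and they compute a nearly optimal scaling with about $\kappa_*^{3/2}$ matrix-vector products. For least squares, Jain et al. [11] obtain a stochastic rate governed by the geometric mean of $\kappa$ and an affine invariant condition number. Agarwal et al. [1] obtain related bounds for linear predictors by leverage score sampling. These two results are the closest to our upper bound, and both rely on linear structure.

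We show that, in high dimension and up to logarithmic factors, the answer is
$$\mathcal T=n+\sqrt{\min\{n,\kappa_*\}\cdot\min\{\kappa,\kappa_*^2\}}.\tag{2}$$
Throughout, a method knows $L$, $\mu$ and $\kappa_*$, but not $D$. The result has two parts.

First, we propose a secant-damped stochastic recursive gradient method, SD-SARAH. With scalar stepsizes it needs $O((n+\sqrt{\kappa\kappa_*})\log(2\kappa_*/\epsilon))$ calls to reach relative accuracy $\epsilon$ in expectation (Theorem 3.3). Thus the mere existence of a good metric, diagonal or not, replaces $n$ by $\kappa_*$ in the term $\sqrt{n\kappa}$. Combining this method with a rough diagonal estimate and with [15] gives the upper bound (2) in every dimension (Theorem 3.5).

Second, every randomized method needs $\Omega(\mathcal T)$ calls when $\kappa_*\ge C$ and $d\ge\max\{n,\kappa_*^C\}$, where $C$ is an absolute constant (Theorem 4.5). For example, let $\kappa_*=n$ and $\kappa=n^2$. Prox-SVRG in the metric $D$ reduces the gap by a constant factor in $O(1)$ passes over the data. Without $D$, every method needs $\Omega(\sqrt n)$ passes in the worst case.

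Section 2 describes the algorithms, and Section 3 proves the upper bounds. Section 4 is devoted to the lower bound. Section 5 lists what remains open.

## 2. The SD-SARAH method.

Algorithm 1 runs in a metric $U^{-1}$ for which a condition number bound $\chi$ is available. The choice $U=\mathbb I/L$ is always allowed. The method uses the recursive estimator of SARAH [17], the secant pairs $(s_t,y_t)$ of single components, and the parameters
$$\theta=32\kappa_*,\qquad \gamma=\frac1{\sqrt{\theta\chi}},\qquad \sigma=\frac1{\theta\gamma},\qquad m=\lceil 8/\gamma\rceil .\tag{3}$$

---

**Algorithm 1** SD-SARAH$(w^0,U,\chi,\kappa_*,K)$

Set $\tilde w_0=w^0$. For $k=0,\dots,K-1$:

1. Set $w_0=z_0=\tilde w_k$ and $v_0=\nabla F(\tilde w_k)$.
2. For $t=0,\dots,m-1$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and compute
$$\begin{aligned}
s_t&=\gamma(z_t-w_t),\qquad w_{t+1}=w_t+s_t,\\
y_t&=\nabla f_{i_t}(w_{t+1})-\nabla f_{i_t}(w_t),\qquad v_{t+1}=v_t+y_t,\\
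z_{t+1}&=\mathrm{prox}_R^{(\sigma U)^{-1}}\big(z_t-\sigma U(v_{t+1}+\theta y_t)\big).
\end{aligned}$$
3. Draw $\tilde w_{k+1}$ uniformly from $w_1,\dots,w_m$.

**Output:** $\tilde w_K$.

---

The ingredients have precedents. Averaging the iterates while extrapolating the gradients is a known route to acceleration [6, 13], and accelerated forms of SARAH appear in [7]. The term $\theta y_t$ is a stochastic version of Hessian-driven damping [3].

What matters here is the size of $\theta$. The error $v_t-\nabla F(w_t)$ changes slowly, so it acts like a linear perturbation of $F$. Such a perturbation costs about $\kappa_*\|v_t-\nabla F(w_t)\|_{D^{-1}}^2$ in objective value. In expectation, this is at most $\kappa_*\sum_ts_t^Ty_t$, an expression that does not involve $D$. The damping term yields a decrease proportional to $\theta\sum_ts_t^Ty_t$, which pays for the error.

When $\kappa>\kappa_*^2$, we first compute a rough diagonal metric by Algorithm 2. It uses random probes in the manner of [5].

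---

**Algorithm 2** Diagonal estimate

Set $H=L\mathbb I$, $J=\lceil\log_2(2\kappa)\rceil$ and $J'=\lceil8\log(6dJ)\rceil$. Repeat $J$ times:

1. Draw $J'$ batches of $\lceil1000\kappa_*\rceil$ independent pairs $(i,s)$, where $i$ is uniform and $s\sim N(0,H^{-1})$ is independent of $i$. For each pair, compute
$$y=\tfrac12\big(\nabla f_i(w^0+s)-\nabla f_i(w^0-s)\big).$$
2. For each coordinate $j$, take a median of the batch means of $s^{(j)}y^{(j)}$. If it is at most $3/8$, halve $H_{jj}$.

**Output:** $U=(\kappa_*H)^{-1}$.

---

## 3. Convergence analysis.

We work under the following assumptions.

**Assumption 1.** *The function $R$ is proper, closed and convex, and $w^0\in\operatorname{dom}R$. Its proximal mapping is available in the metrics used, which are diagonal in all our complexity bounds.*

**Assumption 2.** *Each $f_i$ is convex and $L\mathbb I$-smooth, and $F$ is $\mu\mathbb I$-strongly convex. We write $\kappa=L/\mu$.*

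**Assumption 3.** *There is a matrix $D\succ0$ such that each $f_i$ is $D$-smooth and $F$ is $(D/\kappa_*)$-strongly convex, where $1\le\kappa_*\le\kappa$.*

The restriction $\kappa_*\le\kappa$ loses nothing, since $D=L\mathbb I$ is a possible choice. We denote the minimizer of $P$ by $w_*$.

### 3.1. Linear convergence.

In this subsection $D$ need not be diagonal. We suppose that
$$\text{each }f_i\text{ is }U^{-1}\text{-smooth},\qquad F\text{ is }(\chi U)^{-1}\text{-strongly convex},\qquad\chi\ge32\kappa_*.\tag{4}$$
Then $\theta\gamma\le1$ and $\gamma m\le9$.

Fix one outer iteration and condition on its starting point. Define $s_m$ and $w_{m+1}$ by the formulas of the algorithm. All $w_t$ lie in $\operatorname{dom}R$. Let
$$\Delta_t=P(w_t)-P(w_*),\qquad B_t=F(w_*)-F(w_t)-\nabla F(w_t)^T(w_*-w_t),$$
$$c_t=s_t^T\big(\nabla F(w_{t+1})-\nabla F(w_t)\big),\qquad e_t=v_t-\nabla F(w_t).$$
The numbers $\Delta_t$, $B_t$ and $c_t$ are nonnegative. Since $s_0=0$, we have $w_1=w_0$ and $e_1=0$. Cocoercivity of the gradient [16, Theorem 2.1.5] and strong convexity give
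$$\|y_t\|_U^2\le s_t^Ty_t,\qquad\|y_t\|_{D^{-1}}^2\le s_t^Ty_t,\tag{5}$$
$$\|w_t-w_*\|_{U^{-1}}^2\le2\chi\Delta_t,\qquad\|w_t-w_*\|_D^2\le2\kappa_*\Delta_t.\tag{6}$$
The points $z_t$ and $w_{t+1}$ do not depend on $i_t$. Hence, given the past, $y_t$ has mean $\nabla F(w_{t+1})-\nabla F(w_t)$ and $s_t^Ty_t$ has mean $c_t$.

The first lemma controls the estimation error. It is the only step of the inner loop analysis that uses $D$.

**Lemma 3.1.** *Under Assumptions 1–3 and (4),*
$$\mathbb E\sum_{t=1}^me_t^T(w_*-z_t)\le\mathbb E\Big[\frac12\sum_{t=1}^m\Delta_t+\frac{\Delta_{m+1}}{2\gamma}+\frac{10\kappa_*}\gamma\sum_{t=0}^{m-1}c_t\Big].$$

*Proof.* The sequence $e_t$ is a martingale. By (5),
$$\mathbb E\|e_t\|_{D^{-1}}^2\le\sum_{j<t}\mathbb E\|y_j\|^2_{D^{-1}}\le\mathbb E\sum_{j=0}^{m-1}c_j\qquad(t\le m).\tag{7}$$
Summation by parts gives
$$\sum_{t=1}^me_t^Ts_t=e_m^T(w_{m+1}-w_*)-\sum_{t=2}^m(e_t-e_{t-1})^T(w_t-w_*).$$
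The last sum has mean zero, because $w_t$ does not depend on $i_{t-1}$. Since $z_t=w_t+s_t/\gamma$, it follows that
$$\mathbb E\sum_{t=1}^me_t^T(w_*-z_t)=\mathbb E\Big[\sum_{t=1}^me_t^T(w_*-w_t)+\frac1\gamma e_m^T(w_*-w_{m+1})\Big].$$
By Young's inequality and (6), every vector $e$ satisfies $e^T(w_*-w_t)\le\kappa_*\|e\|_{D^{-1}}^2+\Delta_t/2$. Now apply (7) and $m+1/\gamma\le10/\gamma$. □

The second lemma gives the decrease produced by the damping term.

**Lemma 3.2.** *Under the same conditions,*
$$\mathbb E\Big[\sum_{t=1}^m(\Delta_t+B_t)+\frac{\Delta_{m+1}}{2\gamma}+\frac{\theta/2-2}\gamma\sum_{t=0}^{m-1}c_t\Big]\le\frac2\gamma(\Delta_0+B_0)+\mathbb E\sum_{t=1}^me_t^T(w_*-z_t).$$

*Proof.* Put
$$\rho_t=\frac1{2\sigma}\|z_t-w_*\|_{U^{-1}}^2,\qquad\ell_t=v_t^T(z_t-w_*)+R(z_t)-R(w_*).$$
The optimality condition of the proximal step yields
$$\ell_{t+1}+\theta y_t^T(z_{t+1}-w_*)\le\rho_t-\rho_{t+1}-\frac1{2\sigma}\|z_{t+1}-z_t\|_{U^{-1}}^2.$$
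By Young's inequality, (5) and $\sigma\theta=1/\gamma$,
$$\theta y_t^T(z_t-z_{t+1})\le\frac1{2\sigma}\|z_{t+1}-z_t\|_{U^{-1}}^2+\frac\theta{2\gamma}s_t^Ty_t .$$
The conditional mean of $y_t^T(z_t-w_*)$ is
$$\big(\nabla F(w_{t+1})-\nabla F(w_t)\big)^T(w_t-w_*)+\frac{c_t}\gamma .$$
The first term here equals $B_{t+1}-B_t-[F(w_t)-F(w_{t+1})+\nabla F(w_{t+1})^Ts_t]$, and the bracket is at most $c_t$ by convexity. Combining these relations with $\theta\le1/\gamma$, we get
$$\mathbb E\Big[\ell_{t+1}+\frac{\theta/2-1}\gamma c_t\Big]\le\mathbb E\big[\rho_t+\theta B_t-\rho_{t+1}-\theta B_{t+1}\big],\qquad0\le t<m.\tag{8}$$

Convexity also gives
$$\nabla F(w_t)^Ts_t\ge F(w_{t+1})-F(w_t)-c_t,\qquad R(z_t)\ge R(w_t)+\frac{R(w_{t+1})-R(w_t)}\gamma .$$
Using $z_t=w_t+s_t/\gamma$, we obtain
$$\ell_t\ge\Delta_t+B_t+\frac{\Delta_{t+1}-\Delta_t-c_t}\gamma+e_t^T(z_t-w_*),\qquad1\le t\le m.\tag{9}$$
Sum (8), insert (9), and drop the term $\theta B_m\ge0$. The result is
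$$\mathbb E\Big[\sum_{t=1}^m(\Delta_t+B_t)+\frac{\Delta_{m+1}-c_m}\gamma+\rho_m+\frac{\theta/2-2}\gamma\sum_{t=0}^{m-1}c_t\Big]\le\frac{\Delta_0}\gamma+\rho_0+\theta B_0+\mathbb E\sum_{t=1}^me_t^T(w_*-z_t).$$

By (3) and (6), $\rho_0\le\chi\Delta_0/\sigma=\Delta_0/\gamma$. Also $\theta B_0\le B_0/\gamma$. Finally, $s_m=\frac\gamma{1-\gamma}(z_m-w_{m+1})$ and $\theta\ge32$, so
$$\frac{c_m}\gamma\le\frac{\|s_m\|^2_{U^{-1}}}\gamma\le8\gamma\|z_m-w_*\|_{U^{-1}}^2+16\gamma\chi\Delta_{m+1}\le\rho_m+\frac{\Delta_{m+1}}{2\gamma}.$$
These three bounds finish the proof. □

**Theorem 3.3.** *Let Assumptions 1–3 and (4) hold, with $D$ not necessarily diagonal. Then Algorithm 1 satisfies*
$$\mathbb E[P(\tilde w_K)-P(w_*)]\le2^{-K}(1+\kappa_*)\big(P(w^0)-P(w_*)\big).$$
*In particular, with $U=\mathbb I/L$ and $\chi=32\kappa$, the expected gap is reduced by a factor $\epsilon\in(0,1)$ after*
$$O\Big(\big(n+\sqrt{\kappa\kappa_*}\big)\log\frac{2\kappa_*}\epsilon\Big)$$
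*SFO calls.*

*Proof.* We have $\theta/2-2\ge10\kappa_*$. Lemmas 3.1 and 3.2 therefore give
$$\frac1m\,\mathbb E\sum_{t=1}^m(\Delta_t+B_t)\le\frac4{\gamma m}(\Delta_0+B_0)\le\frac12(\Delta_0+B_0).$$
So each outer iteration halves the expectation of $\Delta+B$. At the initial point, $B_0\le\frac12\|w^0-w_*\|_D^2\le\kappa_*\Delta_0$. One outer iteration costs $n+2m=O(n+\sqrt{\kappa_*\chi})$ calls. □

### 3.2. Quality of the diagonal estimate.

The next lemma is a finite-sum counterpart of the bound on Jacobi scaling in [12].

**Lemma 3.4.** *Let Assumptions 2 and 3 hold with $D$ diagonal. With probability at least $5/6$, the output of Algorithm 2 satisfies $D\preceq U^{-1}\preceq4\kappa_*D$. In that case (4) holds with $\chi=32\kappa_*^2$.*

*Proof.* The assumptions imply $\mu\le D_{jj}\le\kappa_*L$. Hence $H\succeq D/\kappa_*$ at the start. Consider a round that begins with this property, and fix $j$.

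For each $i$, the map $s\mapsto y$ is odd and Lipschitz. Almost everywhere, its Jacobian $A$ is the average of two Hessians of $f_i$, so $0\preceq A\preceq\kappa_*H$. Gaussian integration by parts gives
$$\tau:=\mathbb E[s^{(j)}y^{(j)}]=\frac{\mathbb EA_{jj}}{H_{jj}},\qquad\text{where}\quad \frac{D_{jj}}{\kappa_*}\le\mathbb EA_{jj}\le D_{jj}.$$

Regard $g=y^{(j)}$ as a function of the standard normal vector $\xi=H^{1/2}s$. Then $\|\nabla g\|_2^2=(AH^{-1}A)_{jj}\le\kappa_*A_{jj}$. Since $g$ is odd, the Gaussian Poincaré inequality gives $\mathbb Eg^2\le\mathbb E\|\nabla g\|_2^2$. Moreover,
$$\mathbb E[\xi_j^2g^2]=\mathbb Eg^2+2\mathbb E[\xi_jg\,\partial_jg]\le\mathbb Eg^2+\tfrac12\mathbb E[\xi_j^2g^2]+2\mathbb E(\partial_jg)^2.$$
It follows that $\mathbb E(s^{(j)}y^{(j)})^2\le6\kappa_*\tau$.

By Chebyshev's inequality, a batch mean is within $\sqrt{0.024\,\tau}$ of $\tau$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-J'/8}\le1/(6dJ)$. When it does, $H_{jj}$ is halved if $\tau\le1/4$ and is kept if $\tau\ge1/2$.

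Consequently $H_{jj}\ge D_{jj}/\kappa_*$ is preserved, and $H_{jj}$ is halved whenever $H_{jj}\ge4D_{jj}$. A union bound over rounds and coordinates, together with $2^{-J}L\le\mu$, shows that the final $H$ satisfies $D/\kappa_*\preceq H\preceq4D$ with probability at least $5/6$. □

### 3.3. Complexity bounds and comparisons.

For $n<\kappa_*$ we use a consequence of [15, Theorem 2]. Under Assumptions 1 and 2, the Varag method reduces the expected gap by a factor $\epsilon\in(0,1)$ with $O((n+\sqrt{n\kappa})\log(2n\kappa/\epsilon))$ SFO calls.

**Theorem 3.5.** *Let Assumptions 1–3 hold with $D$ diagonal, and let $\epsilon\in(0,1)$. There is a method that knows $L$, $\mu$ and $\kappa_*$ but not $D$, makes $O(\mathcal T\log^2(2nd\kappa/\epsilon))$ SFO calls, and with probability at least $2/3$ returns $\hat w$ such that*
$$P(\hat w)-P(w_*)\le\epsilon\big(P(w^0)-P(w_*)\big).$$

*Proof.* If $\kappa\le\kappa_*^2$, take $U=\mathbb I/L$. Otherwise compute $U$ by Algorithm 2. This costs $O(\kappa_*JJ')$ calls, and $\kappa_*\le\mathcal T$ in this case. With probability at least $5/6$, condition (4) then holds with $\chi=32\min\{\kappa,\kappa_*^2\}$.

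If $\kappa_*\le n$, run Algorithm 1. Otherwise run Varag in the variables $U^{-1/2}w$. In both cases,
$$O\Big(\big(n+\sqrt{\min\{n,\kappa_*\}\chi}\big)\log\frac{2n\kappa}\epsilon\Big)$$
calls reduce the expected gap by the factor $\epsilon/6$. Markov's inequality completes the proof. □

Table 1 compares the bounds and evaluates them in two examples with $\kappa=n^2$.

TABLE 1. SFO complexity under Assumptions 1–3 with $D$ diagonal, without logarithmic factors.

| Method | Needs $D$ | Complexity | $\kappa_*=n^{2/3}$ | $\kappa_*=n$ |
|---|---|---|---|---|
| Prox-SVRG | no | $n+\kappa$ | $n^2$ | $n^2$ |
| Varag | no | $n+\sqrt{n\kappa}$ | $n^{3/2}$ | $n^{3/2}$ |
| Algorithm 2, then Varag | no | $n+\sqrt n\,\kappa_*$ | $n^{7/6}$ | $n^{3/2}$ |
| SD-SARAH, scalar stepsize | no | $n+\sqrt{\kappa\kappa_*}$ | $n^{4/3}$ | $n^{3/2}$ |
| Theorem 3.5 | no | $\mathcal T$ | $n$ | $n^{3/2}$ |
| Varag in the metric $D$ | yes | $n+\sqrt{n\kappa_*}$ | $n$ | $n$ |

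## 4. Lower complexity bound.

The hard problem is a chain of $N$ blocks. Each block has a hidden direction of low curvature, which a method must find before it can see the next block. This direction is masked by $qM$ groups of high-curvature coordinates. One SFO call exposes at most one group, so the chain costs $\Omega(NqM)$ calls.

We use several known devices: the chain of Nesterov [16], flat regions that hide random directions [20], smoothing by infimal convolution [10], and a random partition hidden by symmetry [8]. The additional difficulty is that a method can exhaust all the groups belonging to one component. That component must then reveal nothing more, while the average must remain strongly convex in the high-curvature coordinates.

### 4.1. A single block.

Let $q,M\ge1$ be integers, and let $b$ be a multiple of $4qM$. Equip $\mathbb R^b$ with the inner product $\langle x,y\rangle=b^{-1}\sum_jx_jy_j$, its norm $\|\cdot\|$, and the norm $\|x\|_1=b^{-1}\sum_j|x_j|$. Smoothness and strong convexity now refer to this inner product, which does not change condition numbers.

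Partition $\{1,\dots,b\}$ into *cells*. There are two cells $S,S'$ of size $b/4$, and cells $G_{il}$ of size $b/(2qM)$ for $1\le i\le q$ and $1\le l\le M$. Let $G$ be the union of the $G_{il}$. We use the following notation.

- $x[C]$ is the mean of $x$ over a set $C$, and $a(x)$ is its mean over all coordinates.
- $E$ is the space of vectors that are constant on each cell, and $\Pi_E$ is the orthogonal projection onto $E$.
- $\Pi_G$ is the diagonal projection onto the coordinates in $G$.
- $Zx=x-x[S]\mathbf 1_S$ is the projection orthogonal to $\mathbf 1_S$. Note that $Z\succeq\Pi_G$.
- $p_{il}(x)=x[G_{il}]-x[G_{i,l-1}]$, with the convention $x[G_{i0}]=0$.

Define the norm
$$\pi(y)=\min_{\alpha\in\mathbb R}\{|\alpha|+3\|y-\alpha\mathbf 1\|_1\},$$
which satisfies $\|y\|_1\le\pi(y)\le3\|y\|_1\le3\|y\|$. For $y\in E$ and $\lambda\in\mathbb R$, write $\|(y,\lambda)\|^2=\|y\|^2+\lambda^2$ and let
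$$\varphi_1=\lambda+\tfrac14\|(y,\lambda)\|-a(y),\qquad\varphi_2=\lambda+\tfrac18\|(Zy,\lambda)\|-y[G],\qquad\varphi=\max\{0,\varphi_1,\varphi_2\}.$$
The function $\varphi$ is convex, nondecreasing in $\lambda$, and $2$-Lipschitz in each of $y$ and $\lambda$. For $t\in\mathbb R^M$, put $\lambda(t)=\sum_l(t_l)_+$. For $r>0$ and $1\le i\le q$, define
$$g_0(x,r)=\min_{y\in E}\Big\{\tfrac12\|x-y\|^2+r\pi(y)\Big\},\tag{10}$$
$$g_i(x,r)=\min_{y\in E,\;t\in\mathbb R^M}\Big\{\tfrac12\|x-y\|^2+r\pi(y)+\frac M2\sum_{l=1}^M\big(p_{il}(x)-r-t_l\big)^2+\tfrac12\varphi\big(y,\lambda(t)\big)^2\Big\}.\tag{11}$$

**Lemma 4.1.** *For $0\le i\le q$, the function $g_i(\cdot,r)$ is nonnegative, convex and $(\mathbb I+8qM^2\Pi_G)$-smooth. As a function of $(x,r)$, it is differentiable and positively homogeneous of degree two. Its gradient and the minimizer in its definition are Lipschitz in $(x,r)$, with constants bounded by a polynomial in $qM$.*

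*Proof.* For fixed $r$, the objectives in (10) and (11) are jointly convex. For fixed $(y,t)$, they are quadratic in $x$, and $M\sum_lp_{il}(x)^2\le8qM^2\|\Pi_Gx\|^2$. Minimizing over $(y,t)$ preserves convexity and this upper curvature bound. Homogeneity is clear from the definitions.

The objectives are $1$-strongly convex in the minimization variables. Changing $(x,r)$ to $(x',r')$ adds a function of these variables whose Lipschitz constant is at most $\mathrm{poly}(qM)\,\|(x-x',r-r')\|$. The minimizer moves by at most this amount. By Danskin's theorem, the gradient of $g_i$ is the partial gradient of the objective in $(x,r)$ at the minimizer. That partial gradient is Lipschitz in $(x,r,y,t)$ with a polynomial constant. □

The next lemma shows that the average has curvature in every direction except $\mathbf 1_S$. Set $\Gamma=1400qM^2$.

**Lemma 4.2.** *There is an absolute constant $c_0>0$ such that, for every $r>0$, the function*
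$$x\mapsto g_0(x,\Gamma r)+\frac1q\sum_{i=1}^qg_i(x,r)-\frac{c_0}2\|Zx\|^2$$
*is convex.*

*Proof.* It suffices to prove convexity in a neighborhood of each point $x$.

*Case 1: $|x[C]|<\Gamma r/3$ for every cell $C\ne S$.* Let $\tau$ minimize $\frac12(x[S]-\tau)^2+3\Gamma r|\tau|$. Put $y=\tau\mathbf 1_S$ and $\xi=\Pi_E(x-y)/(\Gamma r)$. The entries of $\xi$ have modulus at most $3$ on $S$ and at most $1/3$ elsewhere. Hence $|a(\xi)|\le1$, and so $\langle\xi,y'\rangle\le\pi(y')$ for all $y'$. Moreover, $\langle\xi,y\rangle=3\|y\|_1\ge\pi(y)$.

Thus $\xi\in\partial\pi(y)$, and $y$ is the minimizer defining $g_0(x,\Gamma r)$. On the open set of Case 1, this function is therefore $\frac12\|Zx\|^2$ plus a convex function of $x[S]$. This settles the case for any $c_0\le1$.

*Case 2: some cell $C\ne S$ has $|x[C]|\ge\Gamma r/3$.* Every cell has size at least $b/(4qM)$, so
$$\zeta:=\|Z\Pi_Ex\|\ge\frac{\Gamma r}{6\sqrt{qM}}\ge224Mr.$$
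Fix $i\ge1$. Let $(y,t)$ be the minimizer in (11), and put $\lambda=\lambda(t)$ and $\beta=\varphi(y,\lambda)$. The optimality conditions in $y$ and in $t_l$ give
$$\|\Pi_Ex-y\|\le3r+2\beta,\qquad p_{il}(x)-r-t_l\le2\beta/M.\tag{12}$$
Summing the second inequality over an initial range of indices gives $\lambda\ge x[G_{il}]-Mr-2\beta$ for every $l$. Hence $\lambda\ge u_i-Mr-2\beta$, where $u_i=M^{-1}\sum_lx[G_{il}]$. Substituting this and the first inequality of (12) into $\beta\ge\varphi_2(y,\lambda)$, we find
$$7\beta\ge u_i-x[G]+\frac\zeta8-7Mr.$$

The numbers $u_1,\dots,u_q$ have mean $x[G]$ and variance at most $2\zeta^2$. By Cantelli's inequality, a fraction at least $1/513$ of them satisfy $u_i-x[G]\ge-\zeta/16$. For each such $i$ we have $\beta\ge\zeta/224\ge r$. It remains to show that, for these $i$, the function $g_i(\cdot,r)$ minus an absolute positive multiple of $\|Z\cdot\|^2$ is convex near $x$.

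By (12), $\|Zy\|=O(\beta)$. Since $\varphi_2\le\beta$ and $y[G]=(Zy)[G]$, also $\lambda=O(\beta)$. If $\varphi_1(y,\lambda)=\beta$, then Lipschitz continuity gives $|\varphi_1(y[S]\mathbf 1_S,0)|=O(\beta)$. But
$$\big|\varphi_1(y[S]\mathbf 1_S,0)\big|=\Big|\tfrac18|y[S]|-\tfrac14y[S]\Big|\ge\tfrac18|y[S]|,$$
so in that case $\|y\|=O(\beta)$ as well.

Regard $\varphi_1$ as a function of $\omega=(y,\lambda)$ and $\varphi_2$ as a function of $\omega=(Zy,\lambda)$. Each is a linear function plus $\alpha\|\omega\|$ with $\alpha\ge1/8$. We have shown that every piece with $\varphi_k=\beta$ satisfies $0<\|\omega\|=O(\beta)$. With $\hat\omega=\omega/\|\omega\|$,
$$\nabla^2\big(\tfrac12\varphi_k^2\big)=\nabla\varphi_k\otimes\nabla\varphi_k+\frac{\alpha\beta}{\|\omega\|}\big(\mathbb I-\hat\omega\otimes\hat\omega\big).$$
Here $\|\nabla\varphi_k\|\le3$ and $\langle\nabla\varphi_k,\hat\omega\rangle=\beta/\|\omega\|$. For a vector $h$ whose component orthogonal to $\hat\omega$ is $h_\perp$, we therefore have
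$$\frac\beta{\|\omega\|}\,|\langle h,\hat\omega\rangle|\le|\langle\nabla\varphi_k,h\rangle|+3\|h_\perp\|.$$
So this Hessian is bounded below by an absolute positive multiple of the identity.

Pieces with value below $\beta$ play no role locally. Hence, for an absolute $c>0$, the function $\frac12\varphi^2-\frac c2\|Zy\|^2$ is convex and nondecreasing in $\lambda$ near $(y,\lambda)$. It stays convex after the substitution $\lambda=\lambda(t)$. The quadratic
$$\tfrac12\|x-y\|^2+\tfrac c2\|Zy\|^2-\tfrac c{2(1+c)}\|Zx\|^2$$
is convex in $(x,y)$. So the objective in (11), minus $\frac c{2(1+c)}\|Zx\|^2$, is jointly convex when $(y,t)$ ranges over a small ball around the minimizer. By Lemma 4.1, the minimizer stays in this ball when $x$ is perturbed slightly. Minimizing over the ball proves the claim, with $c_0=c/(513(1+c))$. □

We now show that most of the partition is invisible at points that do not distinguish its cells.

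**Lemma 4.3.** *(a) If $|x[C]|<r/2$ for every cell $C$, then $g_i(x,r)=\frac12\|x\|^2$ for $0\le i\le q$.*

*(b) Let $l_1,\dots,l_q\in\{0,\dots,M\}$ satisfy $\sum_jl_j\le qM/128$. Let $V$ be the complement of the union of the cells $G_{jl}$ with $l\le l_j$. Suppose that $|x[C]-x[V]|<r/2$ for every cell $C\subset V$. Then the values (10) and (11) do not change if we make the following reductions:*

- *restrict $y$ to be constant on $V$;*
- *replace $\varphi$ by $\max\{0,\varphi_1\}$;*
- *delete the variables $t_l$ with $l>l_i+1$, together with their squared terms.*

*Proof.* (a) For $y\in E$ we have $\langle x,y\rangle\le r\|y\|_1\le r\pi(y)$. So both objectives are at least $\frac12\|x\|^2$. Equality holds at $y=0$ and $t_l=p_{il}(x)-r\le0$.

(b) For $l>l_i+1$ we have $p_{il}(x)<r$. The choice $t_l=p_{il}(x)-r$ makes the squared term vanish and adds nothing to $\lambda(t)$, so it is optimal. This justifies the third reduction.

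The complement of $V$ contains a fraction $\varrho\le1/256$ of the coordinates, all of them in $G$. If $y$ equals $\alpha$ on $V$, then
$$|a(y)-y[G]|=\Big|b^{-1}\sum_{j\notin V}(y_j-\alpha)\Big|\le\sqrt\varrho\,\|y\|+\varrho|\alpha|\le\tfrac18\|y\|.$$
Thus $\varphi_1\ge\varphi_2$ at such points. The second reduction therefore follows from the first.

For the first reduction, take any $y\in E$. Let $\bar y$ be obtained by replacing the entries of $y$ on $V$ with $y[V]$. Then $a(\bar y)=a(y)$ and $\|\bar y\|\le\|y\|$, so
$$\varphi(\bar y,\lambda)=\max\{0,\varphi_1(\bar y,\lambda)\}\le\varphi(y,\lambda).$$
The vector $y-\bar y$ belongs to $E$, is supported on $V$, and has mean zero. The hypothesis on $x$ gives
$$\tfrac12\|x-\bar y\|^2\le\tfrac12\|x-y\|^2+\tfrac r2\|y-\bar y\|_1.$$
Let $\alpha$ attain the minimum defining $\pi(y)$, and put $W=b^{-1}\sum_{j\in V}|y_j-\alpha|$. Then $(1-\varrho)|y[V]-\alpha|\le W$ and $\|y-\bar y\|_1\le2W$. Using the center $y[V]$ in the definition of $\pi(\bar y)$, we get
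$$\pi(\bar y)\le\pi(y)-3W+(1+3\varrho)|y[V]-\alpha|\le\pi(y)-W\le\pi(y)-\tfrac12\|y-\bar y\|_1.$$
Replacing $y$ by $\bar y$ thus increases neither objective. □

### 4.2. The hard problem.

Let $q\le n$ and $N\ge2$. Split $w\in\mathbb R^{Nb}$ into $N$ blocks, and use the sum of the block inner products. Each block has its own partition and its own sign vector in $\{\pm1\}^b$. Let $x^k$ be the $k$-th block of $w$, multiplied entrywise by its signs. Functions of $x^k$ refer to the partition of block $k$, and $\Pi_G$ now acts blockwise.

Put $a'(x)=(x[S]-x[S'])/4$. Both $a$ and $a'$ have norm at most $1$, and
$$|a(x)-a'(x)|=\tfrac12\big|x[S']+x[G]\big|\le2\|Zx\|.\tag{13}$$
For $1\le i\le n$, let $j(i)\in\{1,\dots,q\}$ be congruent to $i$ modulo $q$. Each value of $j$ is taken at least $n/(2q)$ times. With parameters $\nu,\delta\in(0,1]$, define
$$\begin{aligned}f_i(w)={}&\sum_{k=1}^N\big[g_0(x^k,\Gamma r)+g_{j(i)}(x^k,r)\big]+\frac12\sum_{k=1}^{N-1}\big(a'(x^k)-a(x^{k+1})-r\big)_+^2\\&+\frac{(N-a(x^1))^2}{2N}+\frac\nu{2N^2}\|w\|^2,\qquad\text{where } r=r(w)=\delta\sqrt{1+\|w\|^2}.\end{aligned}\tag{14}$$
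Letting $r$ grow with $\|w\|$ allows us to handle queries of any size. We take $R=0$ and $w^0=0$.

**Lemma 4.4.** *There are absolute constants $\nu,c_1,C_1>0$, and a choice of $\delta$ with $1/\delta$ bounded by a polynomial in $qMN$, such that the following holds for all $b$, all signs and all partitions.*

*(a) Each $f_i$ is convex and $C_1(\mathbb I+qM^2\Pi_G)$-smooth, and $F$ is $C_1^{-1}(N^{-2}\mathbb I+\Pi_G)$-strongly convex.*

*(b) If $a(x^N)\le r(w)$, then $F(w)-F(w_*)\ge c_1(F(0)-F(w_*))>0$.*

*Proof.* We begin with (b), which fixes $\nu$. For fixed $r$, the function in Lemma 4.2 has value and gradient zero at the origin, by Lemma 4.3(a). It is therefore nonnegative. Hence the average over $i$ of the first sum in (14) is at least $\frac{c_0}4\sum_k\|Zx^k\|^2$.

Suppose that $a(x^N)\le r$. Telescoping, (13) and the Cauchy-Schwarz inequality give
$$N(1-r)\le|N-a(x^1)|+\sum_{k=1}^{N-1}\Big[2\|Zx^k\|+\big(a'(x^k)-a(x^{k+1})-r\big)_+\Big]\le C'\sqrt{NF(w)},$$
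where $C'$ depends only on $c_0$. If $r\le1/2$, then $F(w)\ge c_1N$ for an absolute $c_1\in(0,1]$. Set $\nu=c_1/6$. If $r>1/2$, then $1+\|w\|^2>1/(4\delta^2)$, and the last term of (14) gives $F(w)\ge c_1N$ for small $\delta$.

Next consider the point with $x^k=4N\mathbf 1_S$ for every $k$. There $a(x^k)=a'(x^k)=N$ and $\|w\|^2=4N^3$. Take $y=x^k$ and $t_l=-r$ in (10) and (11). Then $\varphi=0$ and $\pi(y)\le3N$, so for small $\delta$,
$$F(w_*)\le3N^2(1+\Gamma)\,\delta\sqrt{1+4N^3}+2\nu N\le c_1N/2.$$
Since $F(0)=N/2$ and $F\ge0$, the first inequality in (b) follows. The initial gap is positive because $w=0$ satisfies the hypothesis of (b).

For (a), first hold $r$ fixed. By Lemma 4.1, each $f_i$ is then smooth with respect to an absolute multiple of $\mathbb I+qM^2\Pi_G$. It is also $\nu N^{-2}\mathbb I$-strongly convex. By Lemma 4.2, $F$ is $(\nu N^{-2}\mathbb I+\frac{c_0}2\Pi_G)$-strongly convex.

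It remains to account for the dependence of $r$ on $w$. Let $h(w,r)$ be the first line of (14). Its gradient is $\Lambda$-Lipschitz with $\Lambda=\mathrm{poly}(qMN)$. By homogeneity, $|\partial_rh(w,r(w))|\le2\Lambda\sqrt{1+\|w\|^2}$. Also $\|\nabla r\|\le\delta$ and $\|\nabla^2r\|\le\delta/\sqrt{1+\|w\|^2}$. Thus the map $w\mapsto\partial_rh(w,r(w))\nabla r(w)$ is $4\Lambda\delta$-Lipschitz.

Consequently, $\nabla f_i(w')-\nabla f_i(w)$ differs by at most $5\Lambda\delta\|w'-w\|$ from the same difference computed with $r$ held at $r(w)$. All the curvature bounds above therefore change by at most $5\Lambda\delta\,\mathbb I$. Choosing $5\Lambda\delta\le\nu/(2N^2)$ proves (a). Every restriction placed on $\delta$ is inverse polynomial in $qMN$. □

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $C\le\kappa_*\le\kappa=L/\mu$ and $d\ge\max\{n,\kappa_*^C\}$. Consider any randomized method that makes at most $c\mathcal T$ SFO calls, with adaptively chosen indices and points, and returns a point $\hat w$. Then there is a problem satisfying Assumptions 1–3, with $R=0$, $w^0=0$ and $D$ diagonal, on which*
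$$P(\hat w)-P(w_*)>c\big(P(w^0)-P(w_*)\big)$$
*with probability at least $1/2$.*

*Proof.* It suffices to treat the two terms of $\mathcal T$ separately. For each term we give a random problem on which every deterministic method fails with probability at least $1/2$. Averaging over the random seed then gives the claim. Unused coordinates are filled by adding $\frac L2\|\cdot\|_2^2$ on those coordinates to every component.

*The term $n$.* Let $f_i(w)=\frac L2\|w\|_2^2-L\sqrt n\,\xi_iw^{(i)}$ on $\mathbb R^n$, with independent uniform signs $\xi_i$. The minimizer is $\xi/\sqrt n$. After at most $n/2$ calls, at least $n/2$ signs are unseen. With probability at least $1/2$, at least half of them satisfy $\xi_i\hat w^{(i)}\le0$. In that event, at least a quarter of the initial gap remains.

*Parameters for the second term.* Put $\bar\kappa=\kappa_*/(8C_1^2)$, which is at least $4$ when $C$ is large. Choose
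$$q=\min\{n,\lfloor\bar\kappa\rfloor\},\qquad M=\big\lfloor\sqrt{\bar\kappa/q}\big\rfloor,\qquad N=\Big\lfloor\sqrt{\min\{\bar\kappa,4\kappa/\kappa_*\}}\Big\rfloor\ge2.$$
By Lemma 4.4(a), problem (14) has condition number at most $C_1^2\max\{qM^2,N^2\}\le\kappa_*$ in a diagonal metric. Its Euclidean condition number is at most $2C_1^2qM^2N^2\le\kappa$. After multiplication by a constant, it satisfies Assumptions 2 and 3.

Let $Q=\lceil qM/128\rceil$. Then
$$(N-1)Q=\Omega\Big(\sqrt{\min\{n,\kappa_*\}\cdot\min\{\kappa,\kappa_*^2\}}\Big).$$
Draw all signs and partitions independently and uniformly. We show that $(N-1)Q$ calls do not suffice.

*A simulated oracle.* Divide the calls into phases $k=1,\dots,N-1$ of $Q$ calls each. At the start of phase $k$, disclose the partitions of all blocks before $k$ and the signs of all blocks up to $k$. After a query $(i,w)$ has been chosen in this phase, disclose the first undisclosed cell among $G_{j(i),1},\dots,G_{j(i),M}$ in block $k$, if there is one.

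Answer the query with the value and gradient of the following modification of (14).

- In block $k$, use the reduced problems of Lemma 4.3(b), where $l_j$ counts the cells $G_{jl}$ disclosed before this call. Note that $\sum_jl_j\le Q-1\le qM/128$.
- In later blocks, replace each $g$ by $\frac12\|\cdot\|^2$.
- In the second sum of (14), omit the terms with index $k$ or larger.

The answer depends only on disclosed data. Hence each simulated query is a function of the data disclosed before it, and so is the output. Given those data, the remaining signs and the remaining parts of the partitions are still uniform.

*Agreement with the true oracle.* Call a query in phase $k$ *typical* if $x^k$ satisfies the hypothesis of Lemma 4.3(b) and every later block satisfies that of Lemma 4.3(a), with $r=r(w)$. These are open conditions, and they remain true with $\Gamma r$ in place of $r$. They imply $|a'(x^{k'})|<r/4$ and $|a(x^{k'+1})|<r/2$ for $k\le k'<N$, so the omitted terms vanish.

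By Lemma 4.3, the true and modified functions coincide near a typical query. The two oracles then give the same answer. Call the output typical if its last block satisfies the hypothesis of Lemma 4.3(a).

*Probability of a typical run.* In the simulated run, an undisclosed cell $C'$ of block $k$ is a uniform subset of $V$ of size at least $b/(4qM)$. So $x^k[C']$ has conditional mean $x^k[V]$ and variance at most $8qM\|w\|^2/b$. In a block with undisclosed signs, each cell mean has expectation zero and obeys the same variance bound.

Since $r(w)\ge\delta\|w\|$, Chebyshev's inequality shows that each required inequality fails with probability at most $32qM/(b\delta^2)$. There are at most $NQ$ points and $N(qM+2)$ cells to consider. We can therefore choose $b$ polynomial in $qMN$ so that all queries and the output are typical with probability at least $1/2$. The dimension is then $Nb\le\kappa_*^C$ for a suitable $C$.

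On this event the true run equals the simulated run, and its output satisfies $a(x^N)\le r(\hat w)$. Lemma 4.4(b) completes the proof. □

## 5. Conclusion.

For finite sums with convex components and a strongly convex average, we determined what can be gained from a good but unknown diagonal metric. In high dimension, with $\kappa_*$ known and larger than an absolute constant, the SFO complexity is (2) up to logarithmic factors. The gain has two sources. A rough diagonal estimate caps the condition number at $\kappa_*^2$, and secant damping caps the factor $n$ under the square root at $\kappa_*$. Theorem 4.5 shows that no other rule for updating the metric improves the worst case by more than logarithmic factors.

Our results do not cover nonconvex components, since (5) requires convexity. The lower bound does not exclude better methods whose cost depends polynomially on $d$. The exact logarithmic factors remain open, and we have not tested the methods numerically.

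## REFERENCES

[1] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford, Leverage score sampling for faster accelerated regression and ERM, in *Algorithmic Learning Theory*, 2020.

[2] Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, *J. Mach. Learn. Res.*, **18** (2018), Paper No. 221.

[3] H. Attouch, Z. Chbani, J. Fadili and H. Riahi, First-order optimization algorithms via inertial systems with Hessian driven damping, *Math. Program.*, **193** (2022), 113–155.

[4] J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.

[5] C. Bekas, E. Kokiopoulou and Y. Saad, An estimator for the diagonal of a matrix, *Appl. Numer. Math.*, **57** (2007), 1214–1229.

[6] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, in *International Conference on Machine Learning*, 2019.

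[7] D. Driggs, M. J. Ehrhardt and C.-B. Schönlieb, Accelerating variance-reduced stochastic gradient methods, *Math. Program.*, **191** (2022), 671–715.

[8] U. Feige, V. S. Mirrokni and J. Vondrák, Maximizing non-monotone submodular functions, *SIAM J. Comput.*, **40** (2011), 1133–1153.

[9] W. Gao, Y.-C. Chu, Y. Ye and M. Udell, Gradient methods with online scaling, 2024, arXiv:2411.01803.

[10] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31** (2015), 1–14.

[11] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, Accelerating stochastic gradient descent for least squares regression, in *Conference on Learning Theory*, 2018.

[12] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, Structured semidefinite programming for recovering structured preconditioners, 2023, arXiv:2310.18265.

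[13] P. Joulani, A. Raj, A. György and C. Szepesvári, A simpler approach to accelerated optimization: Iterative averaging meets optimism, in *International Conference on Machine Learning*, 2020.

[14] F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, 2023, arXiv:2306.02527.

[15] G. Lan, Z. Li and Y. Zhou, A unified variance-reduced accelerated gradient method for convex optimization, in *Advances in Neural Information Processing Systems*, 2019.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, Boston, 2004.

[17] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč, SARAH: A novel method for machine learning problems using stochastic recursive gradient, in *International Conference on Machine Learning*, 2017.

[18] Y. Park, S. Dhar, S. Boyd and M. Shah, Variable metric proximal gradient method with diagonal Barzilai-Borwein stepsize, 2019, arXiv:1910.07056.

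[19] A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets, LongTails: Automated research in optimization, 2026, arXiv:2611.13872.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in *Advances in Neural Information Processing Systems*, 2016.

[21] L. Xiao and T. Zhang, A proximal stochastic gradient method with progressive variance reduction, *SIAM J. Optim.*, **24** (2014), 2057–2075.

[22] T. Yu, X.-W. Liu, Y.-H. Dai and J. Sun, Variable metric proximal stochastic variance reduced gradient methods for nonconvex nonsmooth optimization, *J. Ind. Manag. Optim.*, **18** (2022), 2611–2631.

[23] W. Zhang, W. Gao, Y. Ye and M. Udell, Stochastic gradient methods with online scaling, 2026, arXiv:2609.11751.
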